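# ADAPTIVE CONTROL UNDER AVERAGE-COST CONSTRAINTS: A SQUARE-ROOT LAW FOR SYSTEMS OF BOUNDED SPAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A long-run average cost is to be minimized subject to $K$ average-cost constraints. The system has finitely many actions, countably many observations and bounded, observed costs. Its state may be hidden. We assume that the constraints are feasible and that, for every convex combination of the costs, the optimal finite-horizon value depends on the past by at most a constant $H$ ("bounded span"). Strict feasibility, uniqueness, recurrence and the existence of an optimal stationary policy are not assumed.

For a known model we construct a time-sharing policy which, with high probability, keeps the cumulative excess cost and all cumulative violations below order $(K+1)\sqrt{HT}$ throughout the first $T$ steps, up to a logarithmic factor. The number of states does not enter. For fixed $K\ge2$ the order $\sqrt{HT}$ cannot be improved, and some power of $K$ is unavoidable. Under a wrong model, the loss of the policy is controlled by the Hellinger error.

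Suppose the transition law is unknown but lies in a known linear space of dimension $d$, and $H$ is known. Then an adaptive policy attains order $(K+1)d\sqrt{HT}$, up to a logarithm. For fixed $K$ this is the minimax order of the problem without constraints. As an application, one policy has excess cost and violations at most $t^{1/2+o(1)}$ for every feasible finite **hidden** chain with positive initial and transition probabilities, with no identifiability condition.

Keywords: Constrained Markov decision processes, adaptive control, time sharing, partial observation.

## INTRODUCTION

Altman and Shwartz [2] studied the control of a Markov chain with unknown transition probabilities under several average-cost constraints. They found an obstacle which is absent without constraints: the Linear Program for the optimal policy is discontinuous in the model, so an accurate estimate need not give a good control (Example 4.1 of [2]). They obtained optimal adaptive policies for finite irreducible chains, assuming strict feasibility and a unique optimal solution. This raises a basic question. Is constrained adaptive control really harder than unconstrained adaptive control, or does it only need a different control law?

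Later work measures the difficulty by the growth of the cumulative excess cost (the regret) and of the cumulative violations. Singh, Gupta and Shroff [20] obtained order $T^{2/3}$. Chen, Jain and Luo [5] obtained order $\sqrt T$ for finite ergodic chains and for finite weakly communicating chains. Ghosh, Zhou and Shroff [7] and Yu, Baek and Lee [24] treated linear models. Yu, Bae and Lee [23] recently gave an efficient $\sqrt T$ algorithm for finite weakly communicating chains under strict feasibility.

The weakly communicating results in these papers assume an optimal *stationary* policy with constant gains, and their bounds depend on the spans of its bias functions. These are properties of the constrained solution, and they can fail in a deterministic chain of small diameter (Section 2.3). Cheung [6] assumes only a finite communicating chain and optimizes a concave function of the average outcomes. He obtains order $\sqrt T$ for smooth functions, but $T^{2/3}$ for nonsmooth ones, such as the violation of a constraint. Without constraints, bounded span suffices for order $d\sqrt{HT}$ in a $d$-dimensional linear family of transition laws, and this is optimal (Wu, Zhou and Gu [21]; Chae et al. [4]).

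We show that bounded span of the *unconstrained* Lagrangian problems, together with feasibility, gives the same order under a fixed number of constraints. The setting, with finite actions, countable observations and bounded observed costs, is described in Section 1.

The main step is taken in Section 2 and concerns a known model. Time is cut into blocks of length $B$, and a finite-horizon constrained program is solved for each block. Nothing makes its solution mix, so the cost of a block may fluctuate by order $B$. Adding such fluctuations independently leads to $T^{2/3}$. We prove that *a block can fluctuate only in directions in which its mean can be steered both ways* (Lemma 2.2). The variance in any direction is at most of order $B$ times the available steering. Feedback then confines the accumulated error to order $B$, up to a logarithm.

The resulting bound holds along the sample path, at all times, and under a wrong model (Theorem 2.4). In Section 3 this allows us to abandon an estimate whenever the data contradict it, which yields the adaptive result (Theorem 3.3).

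Section 4 treats countable chains and hidden chains. For hidden chains, the average-cost regret bounds of [18, 19, 22] have no constraints and use rank conditions. A primal-dual analysis with constraints appears in [25]. We know of no earlier bound with exponent $1/2$ for the constrained average-cost problem with hidden state.

Several tools are borrowed. Sharing time among policies is the method of [2]; see also [16] for sample-path attainability in finite chains. Steering by perturbing the right-hand side of a program is used in [10, 13], and exponential drift bounds go back to [8]. Our steering set is a Macbeath region [15]. Favoring models with a low optimal cost is due to Kumar and Becker [12], and the likelihood bound is standard (see [14]). Lemma 3.4 is a Hellinger counterpart of the rare-switching argument of [1].

We make no claim of computational efficiency. Since our costs are bounded, the queueing example of [2], with its linear holding costs, is not covered.

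## 1. MODEL AND ASSUMPTIONS

At time $t=1,2,\dots$ the controller chooses an action $A_t$ from a finite set $\mathbf A$. It then observes a signal $Y_t$ in a countable set $\mathbf Y$. A *record* is a finite string $h_t=(A_1,Y_1,\dots,A_t,Y_t)$.

A *model* $\theta$ gives a distribution $p_\theta(\cdot\mid h,a)$ of the next signal for every record $h$ and action $a$, including records of probability zero. A *policy* $u$ gives a distribution $u(\cdot\mid h)$ on $\mathbf A$ for every record. The process may be started from any record, and time is then counted from its end.

Put $m=K+1$. The cost vector $c_t=(c_t^0,\dots,c_t^K)\in[0,1]^m$ is a known function of the record at time $t$. A controlled Markov chain is the special case in which the signal is the next state.

Starting from the empty record, let
$$C^k(u)=\limsup_{t\to\infty}\frac1t E^u_\theta\sum_{s=1}^t c_s^k .$$
Given $V_1,\dots,V_K\in[0,1]$, problem **COP** is to minimize $C^0(u)$ subject to $C^k(u)\le V_k$ for $1\le k\le K$. Its infimum is $C^*(\theta)$. Problem **ACOP** is to solve COP without knowing $\theta$. The regret and the violations are
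$$R_t^0=\sum_{s=1}^t\big(c^0_s-C^*(\theta)\big),\qquad R^k_t=\sum_{s=1}^t(c_s^k-V_k),\qquad R_t=\max_{0\le k\le K}R_t^k .$$

Let $\Lambda$ be the set of probability vectors in $\mathbb R^m$. For $\lambda\in\Lambda$, let $v_n(h,\lambda)$ be the least expected value of $\sum_{s=1}^n\lambda\cdot c_s$ when the process starts from $h$. Our assumptions on a model are the following.

**A1:** For some $H\ge1$, $\;v_n(h,\lambda)-v_n(h',\lambda)\le H$ for all $n,h,h'$ and all $\lambda\in\Lambda$.

**A2:** COP is feasible.

A1 involves only unconstrained problems. For a Markov chain it holds if each cost $\lambda\cdot c$ has a solution of the average-cost optimality equation with span at most $H/2$. It also holds if the *diameter* is at most $H$, that is, if every state can be reached from every other in expected time at most $H$. Indeed, one may travel to the better state and then follow its optimal policy. Thus the finite chains of [2] satisfy A1. A2 permits equality constraints, written as pairs of inequalities.

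We write $\mathbf 1$ for the vector of ones, and vector inequalities are componentwise. The squared Hellinger distance is $\Delta(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le2$. Along a given path put
$$\rho_t(\theta,\theta')=\Big[\sum_{s=1}^t\Delta\big(p_\theta(\cdot\mid h_{s-1},A_s),\,p_{\theta'}(\cdot\mid h_{s-1},A_s)\big)\Big]^{1/2}.$$
This satisfies the triangle inequality, and the controller can compute it for any two given models. The letter $C$ denotes absolute constants.

## 2. THE NON-ADAPTIVE CASE

Fix a model $\theta$ satisfying A1. Expectations in this section refer to $\theta$ unless stated otherwise.

### 2.1 The block program and the steering set

The sequence $\sup_hv_n(h,\lambda)$ is subadditive, and $\inf_hv_n(h,\lambda)$ is superadditive. By A1 they have a common growth rate $g(\lambda)$, and $ng(\lambda)$ lies between them. Hence
$$|v_n(h,\lambda)-ng(\lambda)|\le H. \tag{2.1}$$

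Call $w\in[0,1]^m$ a *target* if
$$\gamma(\lambda):=\lambda\cdot w-g(\lambda)\ge0\qquad\text{for all }\lambda\in\Lambda .$$
By (2.1), every policy satisfies $\sum_k\lambda_kC^k(u)\ge g(\lambda)$. Therefore, under A2, the vector $(C^*(\theta),V_1,\dots,V_K)$ is a target.

Fix a target $w$ and put $\xi_t=c_t-w$. Then (2.1) says that, from every record and for every $n\ge0$,
$$-n\gamma(\lambda)-H\;\le\;\min_uE^u\sum_{s=1}^n\lambda\cdot\xi_s\;\le\;-n\gamma(\lambda)+H. \tag{2.2}$$

Fix an integer block length $B\ge1$ and let $S=\xi_1+\dots+\xi_B$. Define the *steering set* and its support function by
$$M=\{z\in\mathbb R^m:\ |\lambda\cdot z|\le B\gamma(\lambda)+H\ \text{ for all }\lambda\in\Lambda\},\qquad\sigma(e)=\max_{z\in M}e\cdot z .$$
The set $M$ is closed, convex and symmetric. Since $0\le\gamma\le1$,
$$[-H,H]^m\subset M\subset[-B-H,\,B+H]^m. \tag{2.3}$$

Consider the following program.

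**LP$(h,z)$:** Find a $B$-step policy, started from $h$, with $E\,S\le z+2H\mathbf 1$.

**Lemma 2.1:** *Under A1, LP$(h,z)$ has a solution for every record $h$ and every $z\in M$.*

**Proof:** The set of attainable vectors $E\,S$ is convex, because a random choice between policies can be realized by a policy. It is compact, because it is a continuous image of a countable product of simplices. If it did not meet $z+2H\mathbf 1-\mathbb R^m_+$, separation would give $\lambda\in\Lambda$ with
$$\min_uE^u\lambda\cdot S>\lambda\cdot z+2H\ge-B\gamma(\lambda)+H .$$
This contradicts (2.2). $\square$

The next lemma is the basis of all that follows. It applies to every solution of the program, however slowly that solution mixes.

**Lemma 2.2:** *Assume A1 and let $z\in M$. Under any solution of LP$(h,z)$,*
$$\operatorname{Var}(e\cdot S)\le11\,B\,|e|_1\,\sigma(e)\qquad\text{for all }e\in\mathbb R^m .$$

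**Proof:** Fix $1\le t\le B$ and split $S=S_{\le t}+S_{>t}$ at time $t$. For $\lambda\in\Lambda$ put
$$G=E[\lambda\cdot S_{>t}\mid h_t]+(B-t)\gamma(\lambda)+H .$$
By (2.2), $G\ge0$ and $E\,\lambda\cdot S_{\le t}\ge-t\gamma(\lambda)-H$. Also $E\,\lambda\cdot S\le\lambda\cdot z+2H\le B\gamma(\lambda)+3H$. Consequently
$$E\,G\le2B\gamma(\lambda)+5H .$$

Let $\varphi$ be any function of $h_t$ with $|\varphi|\le1$ and $E\varphi=0$. Then
$$\big|\lambda\cdot E[\varphi S_{>t}]\big|=|E[\varphi G]|\le E\,G\le5\big(B\gamma(\lambda)+H\big).$$
This holds for every $\lambda\in\Lambda$, so
$$E[\varphi S_{>t}]\in5M. \tag{2.4}$$

Now let $e\ne0$ and $x_t=e\cdot(\xi_t-E\xi_t)$, so that $|x_t|\le|e|_1$. Taking $\varphi=x_t/|e|_1$ in (2.4) gives $E[x_t\,e\cdot S_{>t}]\le5|e|_1\sigma(e)$. By (2.3), $Ex_t^2\le|e|_1^2\le|e|_1\sigma(e)$. The lemma follows from
$$\operatorname{Var}(e\cdot S)=\sum_{t=1}^B\big(Ex_t^2+2E[x_t\,e\cdot S_{>t}]\big).\qquad\square$$

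### 2.2 The time-sharing policy

By John's theorem for symmetric convex bodies [11], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset M\subset\sqrt m\,\mathcal E$. Let $e_1,\dots,e_m$ be its orthonormal axes, and write its semi-axes as $\sqrt m\,b_1,\dots,\sqrt m\,b_m$. Every vector $\sum_i\pm b_ie_i$ lies in $M$. Moreover $\sigma(e_i)\le mb_i$ and $|e_i|_1\le\sqrt m$, so Lemma 2.2 gives
$$\operatorname{Var}(e_i\cdot S)\le11\,m^{3/2}B\,b_i. \tag{2.5}$$

**Algorithm 2.3:**

1. Set $j=0$ and $Q_0=0\in\mathbb R^m$.
2. Put $z_j=-\sum_i\operatorname{sign}(e_i\cdot Q_j)\,b_ie_i$, where $\operatorname{sign}(0)=1$.
3. From the current record $h$, use a solution of LP$(h,z_j)$ for $B$ steps. Let $S_j$ be the observed sum of the $\xi_t$ over these steps, and let $\bar S_j$ be its expectation under $\theta$.
4. Put $Q_{j+1}=Q_j+z_j+S_j-\bar S_j$. Increase $j$ by one and return to step 2.

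Denote this policy by $\pi(\theta,w,B)$. We analyze it when the signals come from a possibly different model $\theta'$, about which nothing is assumed.

**Theorem 2.4:** *Let $\theta$ satisfy A1 and let $w$ be a target for $\theta$. Use $\pi(\theta,w,B)$, from any record, in an arbitrary model $\theta'$. Fix $T\ge1$ and $0<\delta<1$, and put $\ell=\log(4mT/\delta)$. With probability at least $1-\delta$, for all $t\le T$ and all $k$,*
$$\sum_{s=1}^t(c_s^k-w_k)\le\frac{2Ht}{B}+132\,m^2B\,\big(\ell+\rho_t(\theta,\theta')^2\big). \tag{2.6}$$

**Proof:** The left side is at most $t$, so we may assume $B\ge H$. Since $\bar S_j\le z_j+2H\mathbf 1$, on every path
$$S_0+\dots+S_{j-1}\le Q_j+2Hj\,\mathbf 1. \tag{2.7}$$
It remains to bound $Q_j$.

*Drift under $\theta$.* Put
$$\eta=\frac1{22\,m^{3/2}B},\qquad\Phi_j=\sum_{i=1}^m\cosh(\eta\,e_i\cdot Q_j).$$
Fix $i$ and the record at the start of block $j$. Write $x=\eta\,e_i\cdot Q_j$, $\kappa=\eta b_i$ and $N=\eta\,e_i\cdot(S_j-\bar S_j)$.

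By (2.3), $b_i\le2B$, so $\kappa\le1/11$. Also $|N|\le1/22$ and $EN=0$, and (2.5) gives $EN^2\le\kappa/2$. Hence $Ee^{\pm N}\le1+\kappa/2$, and
$$E\cosh(\eta\,e_i\cdot Q_{j+1})\le(1+\kappa/2)\cosh(|x|-\kappa)\le\tfrac12e^{|x|}+\tfrac12e^{-|x|}e^{3\kappa/2}\le\cosh x+1 .$$

Let $n=\lfloor T/B\rfloor$ and $\Psi_j=\Phi_j+m(n-j)$ for $0\le j\le n$. We have shown that $E[\Psi_{j+1}\mid h_{jB}]\le\Psi_j$ from every record $h_{jB}$. In a block, each $\eta\,e_i\cdot Q$ moves by at most $3/22$. So, given $h_{jB}$, any two possible values of $\Psi_{j+1}$ have ratio less than $4$.

*Passage to $\theta'$.* Define $Z_0=\Psi_0$ and $Z_t=E[\Psi_{j+1}\mid h_t]$ for $jB<t\le(j+1)B$, $j<n$. These are functions of the record, computed in model $\theta$ and defined for every record.

Fix $h_{t-1}$ and $A_t$. Let $q$ and $p$ be the laws of $Y_t$ under $\theta$ and $\theta'$ respectively. Let $\bar Z$ be the $q$-average of $Z_t$, and put $f(y)=\sqrt{Z_t/\bar Z}-1$. By the ratio bound, $f\le1$. Since $\sum q(1+f)^2=1$, we have $\sum qf=-a^2/2$, where $a^2=\sum qf^2$. The identity
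$$p=q+2\sqrt q\,(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$$
and the Cauchy–Schwarz inequality now give
$$\sum pf\le-\tfrac12a^2+2a\sqrt{\Delta(p,q)}+\Delta(p,q)\le3\Delta(p,q).$$
Thus the $p$-average of $\sqrt{Z_t}$ is at most $e^{3\Delta(p,q)}\sqrt{\bar Z}$.

The average of $\bar Z$ over $A_t$ is at most $Z_{t-1}$. By Jensen's inequality, $\sqrt{Z_t}\,e^{-3\rho_t^2}$ is therefore a positive supermartingale under $\theta'$, where $\rho_t=\rho_t(\theta,\theta')$.

We have $Z_0\le2mT$. By the maximal inequality, with probability at least $1-\delta$,
$$\Phi_j\le Z_{jB}\le2mT\,\delta^{-2}e^{6\rho_{jB}^2}\qquad\text{for all }j\le n .$$
On this event $\eta|e_i\cdot Q_j|\le2\ell+6\rho^2_{jB}$ for every $i$. Each coordinate of $Q_j$ is then at most $22m^2B(2\ell+6\rho_{jB}^2)$. Take $j=\lfloor t/B\rfloor$ in (2.7) and add $B$ for the unfinished block. Since $\ell\ge1$, (2.6) follows. $\square$

**Corollary 2.5:** *Let $\theta$ satisfy A1 and let $w$ be a target for $\theta$.*

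*(i) Let $\theta'=\theta$ and $B=\lceil\sqrt{HT/\ell}\,/m\rceil$. With probability at least $1-\delta$,*
$$\max_{t\le T}\max_k\sum_{s=1}^t(c_s^k-w_k)\le146\,m\sqrt{HT\ell}.$$

*(ii) Let $\epsilon>0$, suppose that $\Delta(p_\theta(\cdot\mid h,a),p_{\theta'}(\cdot\mid h,a))\le\epsilon^2$ for all $h,a$, and let $B=\lceil\sqrt H/(m\epsilon)\rceil$. Almost surely under $\theta'$, for every $k$,*
$$\limsup_{t\to\infty}\frac1t\sum_{s=1}^tc_s^k\le w_k+146\,m\sqrt H\,\epsilon .$$

**Proof:** In (i), the right side of (2.6) is at most $134m\sqrt{HT\ell}+132m^2\ell$. The left side is at most $T$, and $\min\{T,132m^2\ell\}\le12m\sqrt{T\ell}$.

For (ii), apply (2.6) for each $T\ge2$ with $\delta=T^{-2}$. By the Borel–Cantelli lemma, the upper limit exceeds $w_k$ by at most $\min\{1,\,2H/B+132m^2B\epsilon^2\}$. The same calculation finishes the proof. $\square$

**Remark:** Part (ii) supplies a form of continuity which survives Example 4.1 of [2]. The feasible set and the optimal value may still jump. However, any performance attainable in one model is nearly attained in all nearby models by a single policy.

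### 2.3 Sharpness

The following example combines the switching-cost example of Cheung [6] with a Hadamard matrix.

**Theorem 2.6:** *Let $n\ge2$ be a power of two and let $D\ge1$ be an integer. There is a finite deterministic chain with $K=2n-2$ constraints, satisfying A2 and A1 with $H=3D$, such that for every $T$ and every sequence of actions*
$$\max_{t\le T}R_t\ge\min\Big\{\tfrac14n^{1/4}\sqrt{DT},\ \frac{T}{10\sqrt n}\Big\}.$$

**Proof:** Take $n$ sites, and orthogonal $\pm1$-valued functions $\chi_0\equiv1,\chi_1,\dots,\chi_{n-1}$ on them. The chain starts at a site. At a site the controller may stay for one step, or begin a move to any other site, which takes $D$ steps.

A step spent at site $x$ has $c^0=0$ and constraint costs $(1\pm\chi_i(x))/2$, $1\le i<n$. A step of a move has $c^0=1$ and all constraint costs $1/2$. Every $V_k$ equals $1/2$.

The diameter is at most $3D$. Touring all sites, and staying $j$ steps at each during the $j$-th tour, shows that A2 holds and that $C^*=0$.

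Let $R=\max_{t\le T}R_t$. Consider a time interval in which the controller stays at no more than $n/2$ different sites. Let $N_x$ be the time spent at $x$ in this interval, and let $N=\sum_xN_x$. The bounds on the violations at the two ends of the interval give $|\sum_x\chi_i(x)N_x|\le4R$ for $i\ge1$. By Cauchy–Schwarz and Parseval,
$$2N^2\le n\sum_xN_x^2\le N^2+16nR^2 ,$$
so $N\le4R\sqrt n$.

At most $R$ steps are spent moving, so at most $R/D$ moves are completed. The horizon can therefore be split into at most $2R/(nD)+1$ intervals of the above kind. Hence
$$T\le R+4R\sqrt n\Big(\frac{2R}{nD}+1\Big)\le\frac{8R^2}{D\sqrt n}+5R\sqrt n .$$
One of the last two terms is at least $T/2$. $\square$

**Remarks:** With $n=2$ and $T\ge H$, the theorem shows that the order $\sqrt{HT}$ in Corollary 2.5(i) is necessary. This two-site chain has no optimal stationary policy. Such a policy either moves with positive frequency or ends at one fixed site.

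For large $T$, a factor of order at least $K^{1/4}$ is needed. We do not determine the exact power of $K$ between $1/4$ and $1$. Taking $n$ of order $(T/D)^{2/3}$ gives a lower bound of order $D^{1/3}T^{2/3}$. Thus a bound which is independent of the number of states and polylogarithmic in $K$ cannot have an exponent below $2/3$.

## 3. THE ADAPTIVE CASE

The true model now belongs to a known class $\Theta$. All members of $\Theta$ satisfy A2, and they satisfy A1 with the same known $H$. For real functions $f(y\mid h,a)$ put $\|f\|=\sup_{h,a}\sum_y|f(y\mid h,a)|$. The size of the class is measured as follows.

**A3$(d,\epsilon)$:** There is a linear space $\mathcal F$ of functions of finite norm, of dimension at most $d$, such that every $\theta\in\Theta$ has some $f_\theta\in\mathcal F$ with $\|p_\theta-f_\theta\|\le\epsilon$.

Fix a horizon $T$ and $0<\delta<1$. Assume A3$(d,\epsilon)$ with $\epsilon=\delta/T$, and put
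$$L=\log(5mT/\delta),\qquad r=\sqrt{4dL},\qquad B=\Big\lceil\frac{\sqrt{HT}}{mdL}\Big\rceil .$$

### 3.1 Estimation

The ball of radius $2$ in $\mathcal F$ is covered by at most $(1+4/\epsilon)^d$ balls of radius $\epsilon$. Hence $\Theta$ splits into at most $e^{dL}$ cells, within each of which $\|p_\theta-p_{\theta'}\|\le4\epsilon$.

In each cell choose a representative whose value $C^*$ is within $1/T$ of the infimum over that cell. This choice is needed because $C^*$ may be discontinuous. Let $\Theta^\circ$ be the set of representatives. Let $\hat\theta_t$ maximize the likelihood of the first $t$ signals over $\Theta^\circ$. All ties are broken by a fixed rule.

**Lemma 3.1:** *If the true model is $\theta^\circ\in\Theta^\circ$, then under any policy, with probability at least $1-\delta$, $\;\rho_t(\hat\theta_t,\theta^\circ)\le r$ for all $t$.*

**Proof:** We have $\sum\sqrt{pq}=1-\Delta(p,q)/2\le e^{-\Delta(p,q)/2}$. So for each $\theta\in\Theta^\circ$,
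$$e^{\rho_t(\theta,\theta^\circ)^2/2}\prod_{s\le t}\Big[\frac{p_\theta(Y_s\mid h_{s-1},A_s)}{p_{\theta^\circ}(Y_s\mid h_{s-1},A_s)}\Big]^{1/2}$$
is a nonnegative supermartingale starting at $1$. With probability at least $1-\delta$, none of these ever exceeds $|\Theta^\circ|/\delta$. For $\theta=\hat\theta_t$ the product is at least $1$. Thus $\rho_t(\hat\theta_t,\theta^\circ)^2\le2\log(|\Theta^\circ|/\delta)\le r^2$. $\square$

### 3.2 The adaptive control

The policy works in stages and uses no probing.

**Algorithm 3.2:**

1. Start with $t=0$.
2. Among the $\theta\in\Theta^\circ$ with $\rho_t(\theta,\hat\theta_t)\le r$, choose one with the least $C^*(\theta)$.
3. Start $\pi(\theta,w,B)$ from the current record, with $w=(C^*(\theta),V_1,\dots,V_K)$.
4. At the first time $t$ with $\rho_t(\theta,\hat\theta_t)>9r$, end the stage and return to step 2. Stop at time $T$.

**Theorem 3.3:** *Let all models in $\Theta$ satisfy A2, and A1 with constant $H$. Assume A3$(d,\delta/T)$. For every true model in $\Theta$ and every starting record, Algorithm 3.2 gives, with probability at least $1-4\delta$,*
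$$\max_{t\le T}R_t\le C\,(K+1)\,d\,\sqrt{HT}\,\log\frac{5(K+1)T}{\delta}.$$

We first bound the number of stages.

**Lemma 3.4:** *On the event of Lemma 3.1, at most $560\,d\log(1+T)$ stages are completed.*

**Proof:** For $q\ge0$ let $\psi_q(x)=x^2/(q+|x|)$, with $\psi_0(x)=|x|$. This function is even and $1$-Lipschitz, and $\psi_q''\le2/q$ when $q>0$. Its second difference with step $x'$ is thus at most $\min\{2|x'|,2x'^2/q\}$, which gives
$$\psi_q(x+x')+\psi_q(x-x')\le2\psi_q(x)+4\psi_q(x'). \tag{3.1}$$
For $p\ge0$, compare both $q+|p-q|$ and $(\sqrt p+\sqrt q)^2$ with $\max\{p,q\}$. This gives
$$\tfrac12(\sqrt p-\sqrt q)^2\le\psi_q(p-q)\le4(\sqrt p-\sqrt q)^2. \tag{3.2}$$

Fix the path and write $q_s=p_{\theta^\circ}(\cdot\mid h_{s-1},A_s)$. For $f\in\mathcal F$ define
$$F_t(f)=\sum_{s\le t}\sum_y\psi_{q_s(y)}\big(f(y\mid h_{s-1},A_s)\big),\qquad G_t(f)=\frac{\|f\|}4+\frac{F_t(f)}{18r^2}.$$
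Let $I_t$ be the Lebesgue integral of $e^{-G_t}$ over $\mathcal F$. It is nonincreasing in $t$. Since $F_T(f)\le T\|f\|$, scaling gives
$$I_T\ge(1+T)^{-d}I_0. \tag{3.3}$$

Consider a completed stage which runs from time $t$ to time $t'$ and uses model $\theta$. By the triangle inequality, $\rho_t(\theta,\theta^\circ)\le2r$ and $\rho_{t'}(\theta,\theta^\circ)>8r$.

Put $v=f_\theta-f_{\theta^\circ}$. Then $\|v\|\le4$, and $v$ is within $2\epsilon\le2/T$ of $p_\theta-p_{\theta^\circ}$. By (3.2) and the Lipschitz property,
$$F_t(v)\le16r^2+2\le18r^2,\qquad F_{t'}(v)\ge32r^2-2\ge30r^2 .$$
Thus $G_t(v)\le2$, and the function $J=F_{t'}-F_t$ satisfies $J(v)\ge12r^2$.

Both $G_t$ and $J$ inherit inequality (3.1). For $G_t$, convexity of the exponential then yields
$$e^{-G_t(f+v)}+e^{-G_t(f-v)}\ge2e^{-4}e^{-G_t(f)}. \tag{3.4}$$
For $J$, it yields $J(v)\le2J(f\pm v)+4J(f)$. Hence the set $U=\{f:J(f)<2r^2\}$ is disjoint from $U+v$ and from $U-v$.

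Let $\mu$ be the probability measure with density $e^{-G_t}/I_t$. Integrating (3.4) over $U$ gives $\mu(U^c)\ge e^{-4}\mu(U)$, so $\mu(U^c)\ge1/56$. Therefore
$$\frac{I_{t'}}{I_t}=\int e^{-J/(18r^2)}\,d\mu\le1-\frac{1-e^{-1/9}}{56}\le1-\frac1{560}.$$
Comparison with (3.3) proves the lemma. $\square$

**Proof of Theorem 3.3:** Suppose first that the true model is a representative $\theta^\circ$. Apply Theorem 2.4 to each stage, conditionally on the record at its start, with $\delta/T$ in place of $\delta$. The corresponding $\ell$ is at most $2L$. There are at most $T$ stages. So with probability at least $1-2\delta$, the event of Lemma 3.1 occurs and (2.6) holds throughout every stage. We argue on this event.

The model $\theta^\circ$ is always eligible in step 2. Hence the model $\theta$ of any stage has $C^*(\theta)\le C^*(\theta^\circ)$. Before each step of that stage we have $\rho(\theta,\theta^\circ)\le10r$. The squared Hellinger distances in the stage therefore sum to at most $100r^2+2\le402\,dL$.

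By (2.6), the first $s$ steps of the stage add at most
$$2Hs/B+132\cdot404\,m^2B\,dL$$
to each $R^k$. By Lemma 3.4 there are at most $561\,dL$ stages. Summing over them,
$$\max_{t\le T}R_t\le\frac{2HT}B+Cm^2Bd^2L^2\le C\,mdL\sqrt{HT}+C\,m^2d^2L^2 .$$
The last term can be absorbed, because $R_t\le T$ and $\min\{T,m^2d^2L^2\}\le mdL\sqrt T$.

Now let the true model be any $\theta^*\in\Theta$, and let $\theta^\circ$ represent its cell. By stepwise coupling, the laws of the first $T$ steps under these two models differ in total variation by at most $2\epsilon T=2\delta$. So the inequality just proved, with regret measured against $C^*(\theta^\circ)$, holds under $\theta^*$ with probability at least $1-4\delta$. Finally $C^*(\theta^\circ)\le C^*(\theta^*)+1/T$, so measuring against $C^*(\theta^*)$ adds at most $1$. $\square$

The horizon, and exact knowledge of $H$ and $d$, can be dispensed with.

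**Corollary 3.5:** *Let $\Theta_1\subset\Theta_2\subset\cdots$, where $\Theta_i$ satisfies A2, A1 with constant $H_i$, and A3$(d_i,4^{-i})$. Let $H_i$ and $d_i$ be nondecreasing. There is one policy such that for every $\theta\in\bigcup_i\Theta_i$, almost surely and in expectation,*
$$\max\{R_t,0\}=O\big(d_i\sqrt{H_i\,t}\,\log t\big),\qquad i=\lfloor\log_2(t+1)\rfloor .$$
*If this bound is $o(t)$, the policy is optimal for ACOP.*

**Proof:** In the $i$-th epoch, $i\ge1$, run Algorithm 3.2 with $\Theta_i$, $T=2^i$ and $\delta=2^{-i}$. If $\Theta_i$ is empty, act arbitrarily. Theorem 3.3 applies to all but finitely many epochs. The failure probabilities are summable, and failure adds at most $4$ per epoch to the expectation. Sum the bounds over the epochs. $\square$

## 4. APPLICATIONS

### 4.1 Countable chains with a linear parameter

Let the state be observed, let the state space be countable, and let the costs be known functions of state and action. Suppose that
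$$P_{xay}=\sum_{i=1}^d\theta_i\,\phi_i(x,a,y)$$
with known functions $\phi_i$. An example is a known system driven by independent disturbances which take $d$ values and have a common unknown law.

**Theorem 4.1:** *Let $\Theta$ consist of the chains of this form which satisfy A2, and A1 with a given constant $H$. For $T\ge2$ and $\delta=1/T$, Algorithm 3.2 gives, for every chain in $\Theta$,*
$$E\max_{t\le T}R_t\le C\,(K+1)\,d\sqrt{HT}\,\log\big((K+1)T\big).$$

**Proof:** The linear span of the transition laws has dimension at most $d$, so A3$(d,0)$ holds. Apply Theorem 3.3, and use $R_t\le T$ on the exceptional event. $\square$

Wu, Zhou and Gu [21] show that, without constraints, every policy has expected regret at least of order $d\sqrt{DT}$ on some such chain of diameter $D$, when $d\ge2$ and $T$ is at least of order $d^2D$. For fixed $K$, Theorem 4.1 is therefore optimal in $d$, $H$ and $T$ up to the logarithm.

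For a finite state space $\mathbf X$ and completely unknown transitions, take $d=|\mathbf X|^2|\mathbf A|$ and $H_i=i$ in Corollary 3.5. One policy is then optimal for every communicating chain for which COP is feasible, with $R_t\le O(\sqrt t\log^{3/2}t)$. This includes the discontinuity point $\zeta=1/2$, $b=1/4$ of Example 4.1 in [2], after rescaling its costs.

### 4.2 Hidden chains

Let $\mathbf Y$ be finite, and let the costs be known functions of $(A_t,Y_t)$. A *hidden chain* has an unobserved state $X_t$ in a finite set $\mathbf X$, with initial law $\nu$. Given the past, $X_t=x$ and $A_t=a$, the signal has law $O(\cdot\mid x,a)$. The next state is drawn independently from $P_a(x,\cdot)$.

Call the chain *$\alpha$-positive* if all entries of $\nu$ and of the matrices $P_a$ are at least $\alpha>0$. Nothing is required of $O$. In particular, different chains may be indistinguishable.

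To define the corresponding model on all records, let $o_{ay}$ be the vector $O(y\mid\cdot,a)$ divided by its largest entry. If that vector vanishes, put $o_{ay}=\mathbf 1$. Define probability row vectors by
$$\beta(\emptyset)=\nu,\qquad\beta(h,a,y)\propto\beta(h)\operatorname{diag}(o_{ay})P_a ,$$
and set $p(y\mid h,a)=\sum_x\beta(h)(x)\,O(y\mid x,a)$. On records of positive probability this is Bayes' rule.

**Lemma 4.2:** *The $\alpha$-positive hidden chains on $\mathbf X$ satisfy A1 with $H=1/\alpha$. For $0<\epsilon<1$ they satisfy A3$(d,\epsilon)$ with*
$$d\le\big(C\alpha^{-5}\log^3(4/\epsilon)\big)^{D},\qquad D=|\mathbf X|+|\mathbf X|^2|\mathbf A|+2|\mathbf X||\mathbf A||\mathbf Y| .$$

The proof is in the Appendix.

**Theorem 4.3:** *There is a policy, depending only on $\mathbf A$, $\mathbf Y$, the costs and $V_1,\dots,V_K$, with the following property. For every finite hidden chain with positive initial and transition probabilities for which COP is feasible,*
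$$R_t\le t^{1/2+o(1)}$$
*almost surely and in expectation. In particular, the policy is optimal for ACOP. If $\mathbf X$ and $\alpha$ are known, a policy attains $R_t\le O(\sqrt t\,\log^{3D+1}t)$.*

**Proof:** Let $\alpha_i=1/\log(i+2)$, and let $\Theta_i$ consist of all feasible $\alpha_i$-positive hidden chains. Such a chain has at most $1/\alpha_i$ states, so $D=O(\log^2i)$.

Apply Lemma 4.2 with $\epsilon=4^{-i}$ to each possible number of states, and add the resulting linear spaces. This gives $H_i=\log(i+2)$ and $\log d_i=O(\log^3i)=o(i)$. Every chain in the statement belongs to some $\Theta_i$, so Corollary 3.5 applies. For the last assertion, keep $\mathbf X$ and $\alpha$ fixed. $\square$

## APPENDIX

**Proof of Lemma 4.2:**

*Bounded span.* We use a standard concavity argument (cf. [17]). Fix $\lambda$, and let $v_n(\beta)$ be the optimal $n$-step cost when the hidden state has law $\beta$. It is a minimum of finitely many linear functions, hence concave. Let $\overline v_n$ and $\underline v_n$ be its maximum and minimum over all $\beta$.

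After one step, the conditional law $\beta'$ of the state has all entries at least $\alpha$. It is therefore a mixture which gives weight $\alpha$ to a maximizer of $v_{n-1}$. Hence
$$\underline v_n\ge\alpha\overline v_{n-1}+(1-\alpha)\underline v_{n-1},\qquad\overline v_n\le1+\overline v_{n-1}.$$
By induction, $\overline v_n-\underline v_n\le1/\alpha$.

*Forgetting.* This step is also standard [3]. Fix $n$ action–signal pairs, with vectors $o_1,\dots,o_n$ and matrices $P_1,\dots,P_n$. Put $g_{n+1}=\mathbf 1$ and $g_s=\operatorname{diag}(o_s)P_sg_{s+1}$, and define stochastic matrices
$$\tilde P_s(x,x')=\frac{P_s(x,x')\,g_{s+1}(x')}{(P_sg_{s+1})(x)}\ \ge\ \alpha\,\frac{g_{s+1}(x')}{|g_{s+1}|_1}.$$
The recursion started from a positive vector $\beta$ ends at $\tilde\beta\tilde P_1\cdots\tilde P_n$, where $\tilde\beta(x)\propto\beta(x)g_1(x)$. The matrices $\tilde P_s$ do not depend on $\beta$, and each contracts total variation by the factor $1-\alpha$.

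Take $n=\lceil\alpha^{-1}\log(4/\epsilon)\rceil$. Let $h'$ consist of the last $n$ pairs of $h$, or of all of $h$ if it is shorter. Then
$$\sum_y|p(y\mid h,a)-p(y\mid h',a)|\le2(1-\alpha)^n\le\epsilon/2. \tag{A.1}$$

*Polynomial approximation.* We need a quantitative form of the analytic dependence of the filter on its parameters (cf. [9]). Regard the entries of $\nu$, $P_a$, $o_{ay}$ and $O$ as a point $\vartheta\in[0,1]^D$. If $h'$ has $j\le n$ pairs, then $p(y\mid h',a)=W_y(\vartheta)/W(\vartheta)$, where
$$W=\nu\operatorname{diag}(o_1)P_1\cdots\operatorname{diag}(o_j)P_j\mathbf 1 ,$$
and $W_y$ is the same product with $O(y\mid\cdot,a)$ in place of $\mathbf 1$. Both are polynomials of degree at most $2n+2$.

Split $[0,1]^D$ into cubes of side at most $\zeta=\alpha^3/(6n+3)$. Take two $\alpha$-positive chains in one cube, and pass from one to the other by changing one factor of $W$ at a time.

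A change of $\nu$ or of some $P_s$ multiplies $W$ by at most $1+\zeta/\alpha$. For a change of $o_s$, write $W=\sum_xf(x)o_s(x)f'(x)$, where $f$ and $f'$ are the products to its left and right. In each of $f$ and $f'$, the least entry is at least $\alpha$ times the greatest. Since some entry of $o_s$ equals $1$, we have $W\ge\alpha^2\max f\max f'$. The change in $W$ is at most $|\mathbf X|\zeta\max f\max f'$. As $|\mathbf X|\le1/\alpha$, this is at most $\zeta\alpha^{-3}W$.

There are at most $2n+1$ factors, so the two values of $W$ have ratio at most $e^{1/3}<3/2$.

Fix a reference chain in each cube that contains one, and let $W^\circ$ be its value of $W$. For all chains in that cube, $|1-W/W^\circ|\le1/2$. With $n'=\lceil\log_2(2/\epsilon)\rceil$, put
$$f_\vartheta(y\mid h,a)=\frac{W_y}{W^\circ}\sum_{i=0}^{n'-1}\Big(1-\frac W{W^\circ}\Big)^i=p(y\mid h',a)\Big[1-\Big(1-\frac W{W^\circ}\Big)^{n'}\Big].$$
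Together with (A.1), this gives $\|p-f_\vartheta\|\le\epsilon$.

Within a cube, $f_\vartheta$ is a polynomial in $\vartheta$ of degree at most $n'(2n+2)$. Its coefficients are functions of $(y,h',a)$, which ranges over a finite set, so they have finite norm. Let $\mathcal F$ be the span of these coefficient functions over all cubes. Then
$$\dim\mathcal F\le\lceil1/\zeta\rceil^D\big(n'(2n+2)+1\big)^D\le\big(C\alpha^{-5}\log^3(4/\epsilon)\big)^D.\qquad\square$$

## REFERENCES

[1] Abbasi-Yadkori Y., D. Pál and Cs. Szepesvári, "Improved algorithms for linear stochastic bandits", *Proc. NeurIPS*, 2011.

[2] Altman E. and A. Shwartz, "Adaptive control of constrained Markov chains", *IEEE Trans. Automatic Control*, Vol. 36, 1991.

[3] Cappé O., E. Moulines and T. Rydén, *Inference in Hidden Markov Models*, Springer, 2005.

[4] Chae W., K. Hong, Y. Zhang, A. Tewari and D. Lee, "Learning infinite-horizon average-reward linear mixture MDPs of bounded span", *Proc. AISTATS*, 2025.

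[5] Chen L., R. Jain and H. Luo, "Learning infinite-horizon average-reward Markov decision processes with constraints", *Proc. ICML*, 2022; arXiv:2202.00150.

[6] Cheung W. C., "Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards", arXiv:1905.06466, 2019.

[7] Ghosh A., X. Zhou and N. Shroff, "Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation", *Proc. ICLR*, 2023.

[8] Hajek B., "Hitting-time and occupation-time bounds implied by drift analysis with applications", *Adv. Appl. Probability*, Vol. 14, 1982.

[9] Han G. and B. Marcus, "Analyticity of entropy rate of hidden Markov chains", *IEEE Trans. Information Theory*, Vol. 52, 2006.

[10] Jiang J. and Y. Ye, "Achieving instance-dependent sample complexity for constrained Markov decision process", arXiv:2402.16324, 2024.

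[11] John F., "Extremum problems with inequalities as subsidiary conditions", *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[12] Kumar P. R. and A. Becker, "A new family of optimal adaptive controllers for Markov chains", *IEEE Trans. Automatic Control*, Vol. 27, 1982.

[13] Kumar R. and R. Kleinberg, "Non-monotonic resource utilization in the bandits with knapsacks problem", *Proc. NeurIPS*, 2022.

[14] Liu Q., A. Chung, Cs. Szepesvári and C. Jin, "When is partially observable reinforcement learning not scary?", *Proc. COLT*, 2022.

[15] Macbeath A. M., "A theorem on non-homogeneous lattices", *Annals of Mathematics*, Vol. 56, 1952.

[16] Mannor S. and J. N. Tsitsiklis, "On the empirical state-action frequencies in Markov decision processes under general policies", *Mathematics of Operations Research*, Vol. 30, 2005.

[17] Platzman L. K., "Optimal infinite-horizon undiscounted control of finite probabilistic systems", *SIAM J. Control Opt.*, Vol. 18, 1980.

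[18] Russo A., A. M. Metelli and M. Restelli, "Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models", *Proc. AISTATS*, 2025; arXiv:2501.18790.

[19] Russo A., A. M. Metelli and M. Restelli, "Spectral learning for infinite-horizon average-reward POMDPs", 2025.

[20] Singh R., A. Gupta and N. B. Shroff, "Learning in constrained Markov decision processes", *IEEE Trans. Control of Network Systems*, Vol. 10, pp. 441–453, 2023.

[21] Wu Y., D. Zhou and Q. Gu, "Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation", *Proc. AISTATS*, 2022.

[22] Xiong Y., N. Chen, X. Gao and X. Zhou, "Sublinear regret for learning POMDPs", *Production and Operations Management*, Vol. 31, 2022.

[23] Yu K., S. Bae and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation", arXiv:2609.39093, 2026.

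[24] Yu K., B. Baek and D. Lee, "Learning weakly communicating average-reward CMDPs: strong duality and improved regret", arXiv:2605.11586, 2026.

[25] Zaccaria V., P. Jordan, T. Ni, G. A. Susto and M. Kamgarpour, "Finite-time guarantees for constrained reinforcement learning under partial observability", arXiv:2610.21548, 2026.
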